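# Minimum density directed Steiner trees: a conditional separation between fast deterministic and randomized algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms for the Directed Steiner Tree problem (DST) repeatedly look for a tree of small density, that is, of small cost per covered terminal. With $n$ nodes, $m$ arcs and $k$ terminals, one shortest path approximates the minimum density within a factor $k$. Assume that the satisfying assignments of Boolean formulas cannot be counted nondeterministically with an exponential saving over exhaustive search. We prove that no deterministic or zero-error algorithm running in almost linear time then achieves ratio $k^{1-\varepsilon}$, for any $\varepsilon>0$, even on unit cost acyclic graphs. The same holds for covering any fixed fraction $\theta<1$ of the terminals at minimum cost. Under the same hypothesis, Cohen's estimation of the size of a transitive closure cannot be derandomized in almost linear time.

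In contrast, both Steiner problems have Monte Carlo $O(\sqrt k\log^2 n)$-approximations in near-linear time. Covering *all* the terminals admits this ratio with zero error, in expected near-linear time.

**Keywords:** Directed Steiner Tree, Approximation algorithm, Derandomization, Transitive closure

## 1 Introduction

An instance consists of a directed graph with $n$ nodes and $m$ arcs, nonnegative arc costs $\omega$, a root $r$ that reaches every node, and a set $X$ of $k\ge2$ terminals. All trees are directed away from $r$. The *density* $d(T)$ of a tree is its cost divided by the number of terminals it contains.

**Problem 1.** *DST* asks for a cheapest tree containing $X$. *Partial DST* asks, given a quota $q$, for a cheapest tree containing at least $q$ terminals. *Minimum Density* asks for a tree minimizing $d(T)$.

Charikar *et al.* [2] approximate DST within $O(k^\varepsilon)$ by repeatedly buying a tree of low density. The degree of their running time grows with $1/\varepsilon$, and Hajiaghayi and Yun [3] give conditional evidence that such growth is necessary. At the other extreme, one run of Dijkstra's algorithm gives ratio $k$ for all three problems.

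Watel and Weisser [1] sought to combine the quality of the first method with the speed of the second. Their deterministic procedure FLAC finds a low density tree by filling each arc at a rate equal to the number of distinct terminals it reaches through saturated arcs. Its costly part is detecting *degenerate* flows, in which a terminal is reached along several paths. They ask whether degenerate flows can be handled in a better way. This leads to our question: can any deterministic procedure nearly as fast as Dijkstra's algorithm guarantee a substantially better density than a shortest path?

With randomness, multiple paths are no obstacle. Cohen [4] estimates the sizes of all reachable sets in near-linear time. Borassi [5] reduces satisfiability to computing these sizes exactly, but his reduction does not separate deterministic from randomized algorithms. Pachocki *et al.* [6] remark that they know no deterministic estimation faster than computing the sets themselves.

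The closest lower bounds come from complexity theory. Williams [7] proves that a subquadratic derandomization of univariate polynomial identity testing would contradict the hypothesis below. Chen and Tell [8] use a hypothesis of the same kind to show that general derandomization has a polynomial overhead.

A nondeterministic algorithm *computes* a number if some run outputs a value and every value output is correct.

**Hypothesis 1.** For no $\eta>0$ does a nondeterministic algorithm compute the number of satisfying assignments of every Boolean formula $\Phi$ with $\nu$ variables in time $2^{(1-\eta)\nu}|\Phi|^{O(1)}$.

This is a weakening of the Nondeterministic Strong Exponential Time Hypothesis [9], which concerns CNF formulas of bounded width. The difference matters, because recent preprints [10, 11] give subexponential algorithms for bounded width. To our knowledge they do not affect formulas of arbitrary size and depth. A failure of Hypothesis 1 would imply circuit lower bounds for $\mathsf{E}^{\mathsf{NP}}$ [7, Corollary 3.1].

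A *zero-error* algorithm may toss coins but always meets its guarantee, and its time is measured in expectation. Deterministic algorithms are a special case. A *Monte Carlo* algorithm meets its guarantee with high probability. We use random access machines with unit time operations on costs. Logarithms are binary, and $\tilde O$ hides powers of $\log n$.

**Our results.** Under Hypothesis 1, the answer to our question is no. Table 1 gives the bounds, where $c>0$ is an absolute constant.

| Problem | Algorithm | Ratio | Time | Theorem |
|---|---|---|---|---|
| Minimum Density; Partial DST with $q=\lceil\theta k\rceil$, $0<\theta<1$ | zero-error | $k^{1-\varepsilon}$ is **impossible** under Hypothesis 1 | $O(m^{1+c\varepsilon^2}k^{c\varepsilon})$ | 1 |
| Minimum Density | deterministic | $4k^{1-\varepsilon}$, for $\varepsilon\le\frac12$ | $\tilde O(mk^\varepsilon)$ | 3 |
| Minimum Density; Partial DST | Monte Carlo | $O(\sqrt k\log^2n)$ | $\tilde O(m)$ | 4 |
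| DST | zero-error | $O(\sqrt k\log^2n)$ | $\tilde O(m)$ | 5 |

*Table 1: The lower bound and the algorithms. The algorithms are unconditional.*

The hard instances have $k\ge n^{\Omega(\varepsilon)}$, so the logarithms do not affect the comparisons. Under Hypothesis 1, the table has three consequences.

- In almost linear time, allowing errors improves the ratio for Minimum Density by a factor of nearly $\sqrt k$.
- For $\varepsilon\le1/2$, a deterministic algorithm with ratio $O(k^{1-\varepsilon})$ for that problem needs an overhead $k^{\Theta(\varepsilon)}$ over near-linear time.
- For fast zero-error algorithms, covering 99% of the terminals is much harder to approximate than covering all of them.

Under the same hypothesis, Theorem 2 shows that such algorithms cannot tell a transitive closure with $\Omega(n^2)$ pairs from one with polynomially fewer.

The lower bound builds on three known ideas: the Merlin–Arthur protocol of Williams [7], the unique paths obtained from convexity by Behrend [12] and Hesse [13], and the designs of Nisan and Wigderson [14]. We run many verification tests inside one small graph. The tests then interfere and create many unintended paths. The central step uses a design to send all unintended paths from a given source to a tiny set of terminals. A similar effect underlies the integrality gap instances of [15, 16].

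Section 2 proves the lower bounds, Section 3 gives the algorithms, and Section 4 lists what remains open.

## 2 The lower bound

Fix an integer $\kappa\ge3$ and a real $\theta\in(0,1)$. Let $\Phi$ be a formula with $\nu\le|\Phi|$ variables, where $\nu$ is sufficiently large. In this section $O^*$ hides factors polynomial in $|\Phi|$, which may depend on $\kappa$ and $\theta$. We write $[M]=\{0,\dots,M-1\}$.

### 2.1 From a formula to many tests

We use the theorems of Spira [17] and Barrington [18] in the following form. In polynomial time, one can compute a list of $s=|\Phi|^{O(1)}$ instructions. Each selects one of two $5\times5$ permutation matrices $A^0,A^1$ according to one variable. The product of the selected matrices is the identity if $\Phi$ is true, and a 5-cycle otherwise.

Replace each instruction by $(1-u)A^0+uA^1$, where $u$ is its variable. The top left entry of the product is a polynomial $P$ of total degree at most $s$ that agrees with $\Phi$ on Boolean inputs.

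Let $g=40(6\kappa^2+1)$. After adding at most $2g$ unused variables, which multiplies the count by a known factor, we have $\nu=(2g+1)\beta$ for an integer $\beta$. Let $h=4^\beta$, let $M$ be the least power of two with $M\ge sh/(1-\theta)$, and let $p$ be a prime between $M$ and $2M$. Set
$$N=M^{40},\qquad k=N^\kappa,\qquad Z=M^g=N^{6\kappa^2+1}.$$
Thus $Z=O^*(2^{2g\beta})=O^*(2^{\nu-\beta})$.

By interpolation over $\mathbb F_p$, there is a tuple $\psi$ of $2\beta$ univariate polynomials of degree less than $h$ that maps each integer in $[h]$ to its binary digits. Define
$$Q(\xi_1,\dots,\xi_g)=\sum_{b\in\{0,1\}^\beta}P\big(\psi(\xi_1),\dots,\psi(\xi_g),b\big).$$
This polynomial has total degree at most $sh$. Since $p>2^\beta$, the number of satisfying assignments is the integer sum of the values $Q(\xi)$ over $\xi\in[h]^g$, each read as an element of $[p]$.

**Definition 1.** A *claim* is a polynomial $Q'$ over $\mathbb F_p$ in $g$ variables, of total degree at most $sh$. A *test* is a point $\xi\in[M]^g$. It *fails* if $Q'(\xi)\ne Q(\xi)$.

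**Lemma 1.** *A claim has at most $Z$ coefficients and can be evaluated on all $Z$ tests in time $O^*(Z)$. If $Q'\ne Q$, at least $\theta Z$ tests fail.*

*Proof.* Each individual degree is less than $M$. A univariate polynomial of such degree can be evaluated at $M$ points in $M\log^{O(1)}M$ field operations (see [7, Theorem 2.1]). Apply this to one variable at a time. By the Schwartz–Zippel lemma, a nonzero $Q'-Q$ vanishes on at most a fraction $sh/M\le1-\theta$ of $[M]^g$. □

Evaluating $Q$ directly on all tests takes about $2^\beta Z\ge2^\nu$ steps. We will encode all the outcomes in a graph of size only $O^*(Z)$.

### 2.2 Running many tests in one graph

Write a test as $(z,i)$, with $z\in[M]^{g-40}$ and $i\in[M]^{40}$. View $i$ as twenty pairs $(x_j,y_j)$, and let $x,y\in[M]^{20}$ be the corresponding vectors.

**Definition 2.** A *scanner* with $L$ passes and state set $\Gamma$ is a family of maps $\tau_{t,j}:\Gamma\times[M]^2\to\Gamma$, for $0\le t<L$ and $1\le j\le20$. On input $i$, it visits the pairs $(t,j)$ in lexicographic order, each time replacing its state $\gamma$ by $\tau_{t,j}(\gamma,x_j,y_j)$.

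**Lemma 2.** *For each $z$ there is a scanner with $L=2^\beta s$ passes and $p^6$ states with the following property. It has a state $\mathrm{fail}$ and states $\mathrm{start}(\alpha)$, $\alpha\in\mathbb F_p$. On input $i$, it goes from $\mathrm{start}(\alpha)$ to the final state $\mathrm{fail}$ if and only if $Q(z,i)\ne\alpha$.*

*Proof.* A state consists of a row vector in $\mathbb F_p^5$ and an accumulator in $\mathbb F_p$. With $e_1$ the first unit vector, let $\mathrm{start}(\alpha)=(e_1,-\alpha)$ and $\mathrm{fail}=(e_1,1)$.

For each $b\in\{0,1\}^\beta$, spend one pass on each instruction, multiplying the vector by its matrix. This matrix is determined either by $z$ and $b$, or by a single coordinate of $i$. In the second case, multiply when that coordinate is read. After the last instruction for $b$, add the first entry of the vector to the accumulator and reset the vector to $e_1$.

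The accumulator ends at $Q(z,i)-\alpha$. Let the last transition also replace a nonzero accumulator by 1. □

Once $\psi$ is tabulated on $[M]$, each transition takes time $O^*(1)$ to compute.

A graph that stored $i$ at every step would have at least $NL$ nodes, which is too many. The next graph lets a path guess its input again at every pass. The endpoints of the path force all the guesses to be right.

**Lemma 3.** *For each $z$ one can build, in time $O^*(N)$, a layered acyclic graph $H_z$ with $O(s^{22}N)$ nodes and arcs. It has nodes $\mathrm{in}_z(i,\alpha)$ and $\mathrm{out}_z(i)$, not necessarily distinct for distinct $i$, such that $\mathrm{in}_z(i,\alpha)$ reaches $\mathrm{out}_z(i)$ if and only if $Q(z,i)\ne\alpha$. Any path between them has $20L$ arcs.*

*Proof.* A node is a tuple $(l,f,\sigma,\gamma)$. It consists of a layer $0\le l\le20L$, a position $f\in[(L+1)M]^{20}$, a counter $\sigma\in[20LM^2]$ and a state $\gamma$.

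Consider a node in layer $20t+j-1$. For every $(x',y')\in[M]^2$ with $f_j=x'+ty'$, give it an arc to
$$\big(20t+j,\ f+y'e_j,\ \sigma+y'^2,\ \tau_{t,j}(\gamma,x',y')\big),$$
provided this tuple is a node. Since $y'$ determines $x'$, the out-degree is at most $M$. As $L\le s\sqrt M$, the size of the graph is
$$O\big(L\cdot(LM)^{20}\cdot LM^2\cdot p^6\cdot M\big)=O(L^{22}M^{29})=O(s^{22}M^{40}).$$
Define
$$\mathrm{in}_z(i,\alpha)=(0,\,x,\,0,\,\mathrm{start}(\alpha)),\qquad \mathrm{out}_z(i)=(20L,\,x+Ly,\,L\|y\|^2,\,\mathrm{fail}).$$

If $Q(z,i)\ne\alpha$, choosing $(x',y')=(x_j,y_j)$ at each step $(t,j)$ gives a path between these nodes.

Conversely, take any path between them, and let $y_{t,j}$ be its value of $y'$ at step $(t,j)$. The endpoints give $\sum_ty_{t,j}=Ly_j$ for each $j$, and $\sum_{t,j}y_{t,j}^2=L\|y\|^2$. Hence
$$\sum_{t,j}(y_{t,j}-y_j)^2=L\|y\|^2-2L\|y\|^2+L\|y\|^2=0.$$
So $y_{t,j}=y_j$ at every step. Before step $(t,j)$ we therefore have $f_j=x_j+ty_j$, which forces $x'=x_j$. The path thus simulates the scanner on $i$, and Lemma 2 gives $Q(z,i)\ne\alpha$. □

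### 2.3 Confining the unintended paths

Lemma 3 does not control paths from the entrance of one test to the exit of another. We now make such paths almost useless for covering terminals.

Let $a=\log N$, $\lambda=\kappa a$ and $\ell=6\kappa^2a$. Since $M$ is a power of two, we may identify $z$ with a string in $\{0,1\}^\ell$. Note that $2^\lambda=k$ and $2^\ell N=Z$. The next lemma is a standard design construction [14].

**Lemma 4.** *In time $O^*(Z)$ one can find $N$ sets $S_i\subseteq[\ell]$ of size $\lambda$, any two of which share fewer than $a$ elements.*

*Proof.* Identify $[\ell]$ with $[\lambda]\times[6\kappa]$, so that each word in $[6\kappa]^\lambda$ describes a set of size $\lambda$. The fraction of words that agree with a given word in at least $a$ positions is at most
$$\binom{\lambda}{a}(6\kappa)^{-a}\le(e/6)^a<1/N.$$
Scan the words, keeping each one that is compatible with those already kept, until there are $N$. By this bound, the scan cannot run out of words earlier. It makes at most $(6\kappa)^\lambda N\le Z$ comparisons of words. □

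Index these sets by $i\in[M]^{40}$. Given a claim $Q'$, we build an acyclic graph $H$ from:

- disjoint copies of all the graphs $H_z$;
- $k$ terminals, one for each string in $\{0,1\}^\lambda$;
- $Z/k$ *sources* $(i,u)$, where $u$ assigns bits to the positions outside $S_i$.

For each test $(z,i)$ we add the two arcs
$$\big(i,\ z|_{[\ell]\setminus S_i}\big)\longrightarrow\mathrm{in}_z\big(i,Q'(z,i)\big),\qquad \mathrm{out}_z(i)\longrightarrow z|_{S_i}.$$
Here $z|_{S_i}$ lists the bits of $z$ in $S_i$ by increasing position. This associates a source and a terminal with each test, and it is a bijection between tests and source–terminal pairs. By Lemmas 1, 3 and 4, $H$ is built in time $O^*(Z)$.

**Lemma 5.**

*(a) If $Q'=Q$, every source reaches at most $N^2$ terminals.*

*(b) If $Q'\ne Q$, at least $\theta Z$ source–terminal pairs are joined by paths of $20L+2$ arcs.*

*Proof.* Every failing test joins its own pair by Lemma 3, so (b) follows from Lemma 1.

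For (a), consider a path from a source $(i,u)$ to a terminal. It enters some $H_z$ at $\mathrm{in}_z(i,Q(z,i))$, where $z$ extends $u$. It leaves through the arc added for some test $(z,i')$ and ends at $z|_{S_{i'}}$. By Lemma 3, $i'\ne i$.

The source fixes all bits of $z$ outside $S_i$. By Lemma 4, it therefore fixes all but fewer than $a$ bits of $z|_{S_{i'}}$. So each of the fewer than $N$ values of $i'$ accounts for at most $2^a=N$ terminals. □

### 2.4 Hardness of Minimum Density and Partial DST

Add a root $r$ to $H$. Join it to every source and to every terminal by a private path of $k$ arcs. This adds $Z+k^2\le2Z$ arcs. Give all arcs cost 1, delete the nodes that $r$ does not reach, and call the resulting instance $\mathcal I$. Let $q=\lceil\theta k\rceil$.

**Lemma 6.** *If $Q'=Q$, every tree in $\mathcal I$ has density at least $k/N^2$. If $Q'\ne Q$, some tree with $q$ terminals costs less than $qN$.*

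*Proof.* Suppose $Q'=Q$. A tree containing exactly $j$ complete private paths costs at least $jk$. By Lemma 5(a), it contains at most $jN^2$ terminals.

Suppose $Q'\ne Q$. Averaging Lemma 5(b) over the $Z/k$ sources gives a source joined to $q$ terminals. Its private path and these $q$ paths cost at most $k+q(20L+2)$. Since $L\le M$, this is at most $q(1/\theta+20M+2)<qN$. □

**Theorem 1.** *Assume Hypothesis 1, let $c=1/20000$, and fix $\varepsilon,\theta\in(0,1)$. No zero-error algorithm running in time $O(m^{1+c\varepsilon^2}k^{c\varepsilon})$ is a $k^{1-\varepsilon}$-approximation for Minimum Density, or for Partial DST with quota $\lceil\theta k\rceil$. This holds even on acyclic graphs with unit costs.*

*Proof.* Suppose that $\mathcal A$ is such an algorithm. Take $\kappa=\lceil3/\varepsilon\rceil\le4/\varepsilon$, so that $k^\varepsilon\ge N^3$, and consider Algorithm 1.

> **Algorithm 1** Nondeterministic counting from $\mathcal A$
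>
> **Require:** A formula $\Phi$.
> **Ensure:** Rejection, or the number of satisfying assignments.
>
> 1. Guess a claim $Q'$, evaluate it on all tests, and build $\mathcal I$.
> 2. Run $\mathcal A$ on $\mathcal I$, guessing its coins. Reject if it exceeds twice its expected time bound.
> 3. Reject if the returned tree has density less than $k/N^2$.
> 4. Return the integer sum of $Q'(\xi)$ over $\xi\in[h]^g$.

If $Q'=Q$, some choice of coins passes Line 2. That run passes Line 3 by Lemma 6 and returns the correct count.

If $Q'\ne Q$, then for either problem Lemma 6 and the guarantee of $\mathcal A$ show that any returned tree has density less than $k^{1-\varepsilon}N\le k/N^2$. So every such run rejects.

It remains to bound the time. We have $m=O^*(2^{2g\beta})$ and $k=O^*(2^{80\kappa\beta})$. Moreover $2g\le560\kappa^2\le8960/\varepsilon^2$ and $80\kappa\le320/\varepsilon$. The total time is therefore
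$$O^*\big(2^{2g\beta+9280c\beta}\big)\le O^*\big(2^{\nu-\beta/2}\big).$$
This contradicts Hypothesis 1 with $\eta=1/(4g+2)$. □

*Remark 1.* The cheap solution in Lemma 6 has height two in the shortest paths instance, that is, in the metric closure. So the theorem also applies to a procedure that competes only with the best density of height two, which is the benchmark used for FLAC in [1].

### 2.5 Hardness of estimating reachability

**Theorem 2.** *Assume Hypothesis 1. No zero-error algorithm running in time $O(n^{1+1/5000})$ distinguishes the following two cases, for acyclic graphs with $n$ nodes and at most $2n$ arcs, $n$ large:*

*(a) every node reaches at most $n^{59/60}$ nodes;*

*(b) the transitive closure has at least $n^2/18$ pairs.*

*Proof.* Take $\kappa=3$ and $\theta=1/2$, so that $k=N^3$, $Z=N^{55}$ and $g=2200$. Build $H$, and delete the nodes of the graphs $H_z$ that no source reaches. Choose an integer $D=O(s^{22})$ such that each $H_z$ has at most $DN$ nodes, and $H$ has at most $DZ$ nodes and at most $DZ$ arcs. Since $s\le M$, we have $D\le N$ for large $\nu$.

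Give each source $Dk$ new in-neighbours and each terminal $DZ/k$ new out-neighbours. The new graph satisfies $2DZ\le n\le3DZ\le3N^{56}$ and has at most $3DZ\le2n$ arcs.

If $Q'\ne Q$, each of the $Z/2$ pairs of Lemma 5(b) yields $D^2Z$ reachable pairs of new nodes. These total at least $D^2Z^2/2\ge n^2/18$.

If $Q'=Q$, a source enters $k$ graphs $H_z$ and reaches at most $N^2$ terminals. So every node reaches at most
$$2+kDN+N^2(1+DZ/k)\le4DZ/N\le2n/N\le n^{59/60}$$
nodes.

A distinguishing algorithm can thus replace $\mathcal A$ in Algorithm 1, with rejection in case (b). The time becomes $O^*(2^{4400\beta(1+1/5000)})=O^*(2^{\nu-0.12\beta})$, contradicting Hypothesis 1. □

In case (b), at least $n/36$ nodes each reach at least $n/36$ nodes. A constant number of searches from random nodes therefore solves this problem in linear time with error probability $1/100$.

## 3 The algorithms

The notation local to Section 2 is no longer in use. Let $\mathrm{dist}(u,v)$ be the cost of a shortest path from $u$ to $v$. The *ball* of centre $v$ and radius $R$ is the set of terminals $x$ with $\mathrm{dist}(v,x)\le R$. We use two known tools.

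**(A)** Given $U\subseteq X$ and $j$, the distances from every node to its $j$ nearest members of $U$ can be computed deterministically in time $\tilde O(jm)$. One runs Dijkstra's algorithm backwards from $U$ and lets each node accept labels from at most $j$ distinct terminals.

**(B)** (Cohen [4].) Given $U\subseteq X$ and $R$, let $u(v)$ be the number of members of $U$ in the ball of centre $v$ and radius $R$. In time $\tilde O(m)$ one can compute estimates that, with high probability, satisfy $u(v)\le\hat u(v)\le2u(v)$ for all $v$.

Any union of paths below is pruned to a tree, which does not increase its cost.

### 3.1 A deterministic trade-off

**Lemma 7.** *Let $T$ be a tree of cost at most $B$, and let $b\ge1$ be an integer. The terminals of $T$ lie in at most $b$ balls of radius $2B/b$ centred at nodes of $T$.*

*Proof.* Cut a depth-first tour of $T$ into $b$ intervals of length at most $2B/b$. Group the terminals by the interval containing their first visit. The lowest common ancestor of a nonempty group is visited within that interval. Its directed tree path to each member therefore costs at most $2B/b$. □

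**Theorem 3.** *For $0<\varepsilon\le1/2$, Minimum Density has a deterministic $4k^{1-\varepsilon}$-approximation running in time $\tilde O(mk^\varepsilon)$.*

*Proof.* Let $j=\lceil k^\varepsilon\rceil$, and let $\delta_i(v)$ be the distance from $v$ to its $i$-th nearest terminal. Using (A), minimize $\mathrm{dist}(r,v)/i+\delta_i(v)$ over all $v$ and $i\le j$. Join $r$ to the best $v$, and join $v$ to its $i$ nearest terminals. The density is at most the minimized value.

Let an optimal tree have $q$ terminals and density $d^*$. Lemma 7 with $b=\lceil\sqrt q\rceil$ gives a ball of radius at most $2\sqrt q\,d^*$ containing at least $q/b$ terminals. Its centre is within distance $qd^*$ of $r$. For $i=\min(j,\lceil q/b\rceil)$, its value is at most
$$\big(\max(k/j,\,2\sqrt k)+2\sqrt k\big)d^*\le4k^{1-\varepsilon}d^*.\qquad\square$$

*Remark 2.* Lemma 6 of the conference version of [1] states that FLAC, run on the metric closure, matches the best density of height two. We do not use that lemma, because it overlooks the arcs discarded as degenerate.

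For a counterexample, take $k\ge3$. Let $(r,v)$, $(r,w)$ and $(w,v)$ cost $3k$, $3k^2$ and $1$. Let $(v,x_1)$ and $(v,x_2)$ cost 0. For $i\ge3$, let $(v,x_i)$ cost 3 and $(w,x_i)$ cost 2. In the closure, $(w,v)$ saturates at time $1/2$, and the arcs $(w,x_i)$ with $i\ge3$ saturate at time 2. Each $(v,x_i)$ with $i\ge3$ is then discarded at time 3. FLAC returns density $3k/2$, while the star through $v$ has density below 6.

### 3.2 A Monte Carlo algorithm

Algorithm 2 covers terminals with balls without listing their contents. It applies (B) within the sampling approach to parallel set cover [19, 20].

> **Algorithm 2** Cover$(B,b)$
>
> **Require:** A budget $B$ and an integer $b$. All balls have radius $2B/b$ and a centre in $V_B=\{v:\mathrm{dist}(r,v)\le B\}$.
> **Ensure:** Selected centres, with terminals assigned to them.
>
> 1. $U\leftarrow X$.
> 2. For each *stage* $t=2^{\lceil\log k\rceil},\dots,4,2,1$, set $C\leftarrow V_B$ and run *rounds* $j=0,\dots,\lceil\log n\rceil$:
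>    - Compute $\hat u$ by (B), and delete from $C$ each $v$ with $\hat u(v)<t$.
>    - Select each node of $C$ independently with probability $\min(1,2^j/n)$.
>    - Assign each member of $U$ that lies in a selected ball to a nearest centre selected in this round, and delete it from $U$.

The assignment takes one run of Dijkstra's algorithm, so the total time is $\tilde O(m)$.

**Lemma 8.** *There is $\rho=O(\log n)$ such that the following hold with high probability.*

*(a) When stage $t$ starts, every ball contains fewer than $2t$ members of $U$. When the algorithm ends, no ball contains any.*

*(b) A round of stage $t$ that selects $w$ centres assigns at least $wt/\rho$ terminals.*

*Proof.* With high probability all estimates are correct. During stage $t$, each node of $V_B$ is either deleted from $C$ or selected in the last round. Its ball then contains fewer than $t$ members of $U$. This proves (a), which is trivial for the first stage.

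For (b), fix a terminal $x$. In a round that starts with $x\in U$, let $\mu$ be the expected number of selected balls containing $x$, given everything that precedes the selection. In the first round of a stage, $\mu\le1$. It at most doubles from one round to the next, because $C$ only shrinks.

The terminal survives the round with probability at most $e^{-\mu}$. Hence, with high probability, $\mu=O(\log n)$ in every round that starts with $x\in U$. By Chernoff's bound and a union bound, every terminal lies in $O(\log n)$ selected balls in the round that assigns it. Each selected ball contains at least $t/2$ members of $U$, so double counting gives (b). □

**Theorem 4.** *Partial DST and Minimum Density have Monte Carlo $O(\sqrt k\log^2n)$-approximations running in time $\tilde O(m)$.*

*Proof.* Let $\omega^*$ be the optimum for quota $q$, and let $\Delta$ be the distance from $r$ to its $q$-th nearest terminal. Then $\Delta\le\omega^*\le q\Delta$. If $\Delta=0$, shortest paths are optimal. Otherwise, try the $O(\log k)$ budgets $B=\Delta,2\Delta,4\Delta,\dots$ up to $2q\Delta$, and keep the cheapest feasible result.

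For each budget, run Cover$(B,b)$ with $b=\lceil\sqrt q\rceil$, and stop after the round in which the quota is met. Sort the centres of that round by decreasing number of assigned terminals. Keep the shortest prefix that meets the quota, and drop the surplus terminals. Join $r$ to all kept centres, including those of earlier rounds, and join each centre to its terminals.

Consider a budget with $\omega^*\le B\le2\omega^*$. By Lemma 7, the terminals of an optimal tree lie in $b$ balls. By Lemma 8(a), the quota is eventually met, and fewer than $2tb$ terminals are missing when stage $t$ starts.

Ignore the very last centre. The other kept centres of stage $t$ receive fewer than $2tb$ terminals in total. By Lemma 8(b) and the sorting, they receive at least $t/\rho$ on average. So each stage keeps at most $2\rho b+1$ centres, and the cost is at most
$$O(\rho b\log k)\,B+q\cdot2B/b=O(\sqrt q\log^2n)\,\omega^*.$$

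For Minimum Density, try every quota that is a power of two and return the best density found. If an optimal tree has $q^*$ terminals, the quota in $(q^*/2,q^*]$ loses only another factor 2. □

### 3.3 Covering all terminals with zero error

When every terminal must be covered, a small set of scattered terminals certifies a lower bound on the optimum. A partial solution could simply avoid such a set.

**Theorem 5.** *DST has a zero-error $O(\sqrt k\log^2n)$-approximation running in expected time $\tilde O(m)$.*

*Proof.* Let $b=\lceil\sqrt k\rceil$ and $\Delta=\max_{x\in X}\mathrm{dist}(r,x)$. We may assume $\Delta>0$. A *trial* for a budget $B\ge\Delta$ runs Cover$(B,b)$ and ends in one of two ways.

*Some stage $t$ starts with $|U|>8tb$.* Stop the run. Form a set $Y$ by sampling each member of $U$ with probability $\pi=\min(1,c'\log n/t)$, where $c'$ is a large constant. Let $j=\lfloor4\pi t\rfloor=O(\log n)$. Check that $|Y|>jb$. Using (A) with $j+1$ labels, check that no ball contains more than $j$ members of $Y$.

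If both checks pass, $b$ balls cannot cover $Y$, so Lemma 7 proves that $\omega^*>B$. We then call $B$ *refuted*. The checks pass with high probability. Indeed, $\mathbb E|Y|>8\pi tb$, and by Lemma 8(a) each ball contains fewer than $2\pi t$ members of $Y$ in expectation. If $\pi=1$ these bounds hold exactly, and otherwise Chernoff's bound applies.

*No stage starts in this way.* Check that every terminal is assigned and that at most $8\rho b(\lceil\log k\rceil+1)$ centres were selected. Since $B\ge\Delta$, every terminal is the centre of a ball. So these checks pass with high probability, by Lemma 8. If they pass, joining $r$ to the centres and the centres to their terminals costs $O(\sqrt k\log^2n)B$.

Repeat any trial whose checks fail. Try $B=\Delta,2\Delta,\dots$ until a tree is obtained. A budget of at least $k\Delta$ cannot be refuted, so the expected time is $\tilde O(m)$. At the end, either $B=\Delta$ or $B/2$ was refuted. In both cases $B\le2\omega^*$ with certainty. □

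## 4 Conclusion and perspectives

Under Hypothesis 1, no deterministic treatment of degenerate flows gives an almost linear time procedure that approximates the minimum density within $k^{1-\varepsilon}$. Random sampling achieves ratio $\tilde O(\sqrt k)$ in near-linear time.

The lower bound does not apply to DST itself, nor to a greedy step whose density is compared only with $\omega^*/k$. Theorem 5 shows that it cannot be extended to them for zero-error algorithms. Whether that theorem has a deterministic version is open.

The time exponents in Theorems 1 and 2 are small and were not optimized. It remains to decide whether the overhead $k^\varepsilon$ of Theorem 3 is exactly right, and whether deterministic estimation of reachable sets in sparse graphs needs quadratic time.
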